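\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[compress]{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RS}{R_{\mathrm{SRD}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{An Operational Sensor-Estimator Separation Principle for Well-Conditioned High-Dimensional Gauss-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian sequential rate-distortion (SRD) function is attained by a memoryless analog sensor followed by a Kalman filter. We study what it costs to keep the sensor memoryless when it must emit bits. We consider $n$-dimensional, possibly unstable, time-invariant Gauss-Markov processes that are uniformly well conditioned, have rate and distortion of order $n$, and start in the steady state of the filter. Common randomness is allowed. Suppose that the rate and distortion targets must be met for every control input, which is known to the estimator but not to the sensor. We show that the minimum rate is then $\RS+(1+o(1))\sqrt{V\log n}$ nats per step, where $V$ is of order $n$ and is explicit in the solution of the SRD semidefinite program. Fixed-length codewords attain this rate, and variable-length codewords do no better. If there is no input, the same rate is achievable, and a loss of order $\sqrt n$ remains unavoidable under an explicit condition on the correlation between successive measurements. Encoders with memory are known to lose only $O(\log n)$ in that case.
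\end{abstract}

\section{Introduction}

This paper concerns the simplest digital architecture for real-time estimation. At each time step, a sensor reads the current value of an $\mathbb{R}^n$-valued process $x_t$ and emits a binary word $b_t$. The sensor stores no earlier reading, receives no feedback, and is not told the control inputs. An estimator with unlimited memory must reproduce $x_t$ without delay. We ask how long the words must be for a prescribed mean-square error.

For arbitrary zero-delay encoders, the rate is bounded below by the sequential rate-distortion (SRD) function \cite{gorbunov,tsm}. Tanaka, Kim, Parrilo and Mitter \cite{tkpm} showed that for Gauss-Markov processes this function is the value of a semidefinite program (SDP). Their derivation rests on the \emph{sensor-estimator separation principle}, which they trace to \cite{tsm}: an optimal test channel is a memoryless linear-Gaussian sensor followed by a Kalman filter. The principle suggests that all memory can be placed at the receiver. However, it is a statement about mutual information, and the sensor it describes is analog.

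The standard digital realizations give up this architecture. Their encoders keep a copy of the filter and quantize its prediction error. With dithered scalar quantizers, the loss relative to the SRD function is at most linear in the sensor dimension \cite{derpich,prefix}. With lattice quantizers it is logarithmic at high resolution \cite{kostina}. With the strong functional representation lemma \cite{sfrl} it is logarithmic in the rate at every resolution \cite{atay}.

A memoryless encoder must instead use binning in the manner of Wyner and Ziv \cite{wz}, with its own earlier messages as side information. This idea has been analyzed to first order for many independent copies of a source \cite{song,etezadi}. It also underlies the nearly memoryless stabilizing observers of Sahai and Mitter \cite{sahai} and the modulo converters of \cite{ordentlich}. Encoders that do not see the control inputs were considered by Tatikonda and Mitter \cite{tm}. Directed-information lower bounds with decoder side information are given in \cite{sabag,litanaka}. To our knowledge, these works give no lower bound that separates memoryless sensors from the SRD function by a power of the dimension, and no matching construction over an infinite horizon.

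Our main result is an operational form of the separation principle for well-conditioned problems of large dimension (Definition~\ref{defreg}). The process need not be stable or consist of independent components. We construct a memoryless fixed-length sensor whose rate exceeds the SDP value by $(1+o(1))\sqrt{V\log n}$, for an explicit $V$ of order $n$ (Theorem~\ref{thmach}). As with the analog sensor, the law of its estimation error is unaffected by the control inputs. We then show that no memoryless sensor that works for all inputs has a smaller leading constant (Theorem~\ref{thmconv}). Finally, we remove the inputs, so that the estimator has no information other than the messages. A loss of order $\sqrt n$ persists when successive measurements are sufficiently correlated (Theorem~\ref{thmfree}). In this last setting our two bounds differ by a factor of order $\sqrt{\log n}$, and we do not close that gap.

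Square-root redundancies are familiar in block coding with side information \cite{he,watanabe,zhou}, and when the process has no dynamics our problem with inputs is a static Wyner-Ziv problem. Dynamics create two difficulties. First, at the optimal rate decoding errors occur at a polynomially small frequency, and each one corrupts the side information for the next step. The estimator must recover before the unstable modes amplify the error. Second, the side information is produced by the unknown code itself, so its law is not given. In the model with inputs, we show that every nearly optimal code can be coupled to the analog sensor closely enough to recover the constant $V$.

Section~\ref{secform} formulates the problem, and Section~\ref{secmain} states the results. The sensor and the estimator are constructed in Section~\ref{secsyn}. The lower bounds are derived in Section~\ref{seclow}. Section~\ref{secapp} gives an example and applications, and Section~\ref{secconc} concludes. The lemmas are proved in the appendices.

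{\bf Notation:} Logarithms are natural and rates are in nats. We write $x^t=(x_1,\dots,x_t)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_\Theta^2=x^\top\Theta x$. The density of $\cN(0,\Gamma)$ is $\varphi_\Gamma$. The letters $K$ and $c$ denote positive constants that depend only on the parameter $\kappa$ of Definition~\ref{defreg} and may change from line to line. A constant $K_\eta$ may also depend on $\eta$.

\section{Problem Formulation}
\label{secform}

Consider the process
\begin{equation}
\label{plant}
x_{t+1}=Ax_t+u_t+w_t,\qquad t=0,1,\dots
\end{equation}
where the $w_t\sim\cN(0,W)$ are independent, $W\succ0$, and $u_t\in\mathbb{R}^n$ is an input known to the estimator. A weight $\Theta\succ0$ and a distortion level $D>0$ are given.

\subsection{Gaussian SRD problem}

By \cite[Sections IV and V]{tkpm}, the stationary SRD function is the value of the convex program
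\begin{equation}
\label{sdp}
\begin{aligned}
\RS=\min_P\;\;&\tfrac12\log\det(APA^\top+W)-\tfrac12\log\det P\\
\text{s.t.}\;\;&0\prec P\preceq APA^\top+W,\quad \Tr(\Theta P)\le D,
\end{aligned}
\end{equation}
which can be written as a determinant maximization problem. Let $P$ be a minimizer, and put
\[
\Sigma=APA^\top+W,\quad S=P^{-1}-\Sigma^{-1}=C^\top C,\quad \Phi=I+C\Sigma C^\top,\quad F=AP\Sigma^{-1},
\]
where $C\in\mathbb{R}^{r\times n}$ has full row rank. Then $\RS=\frac12\log\det\Phi$. The optimal analog sensor is $y_t=Cx_t+v_t$ with independent $v_t\sim\cN(0,I_r)$. Its Kalman filter is
\begin{equation}
\label{kf}
\nu_t=\Phi^{-1/2}\big(y_t-C(Az_{t-1}+u_{t-1})\big),\qquad z_t=Az_{t-1}+u_{t-1}+PC^\top\Phi^{1/2}\nu_t,
\end{equation}
with $z_0=0$. To avoid transients, we assume throughout that $x_0\sim\cN(0,P)$, independently of the noise. We absorb $Ax_0$ into $w_0$. Thus $w_t$ has covariance $W_t$, where $W_0=\Sigma$ and $W_t=W$ for $t\ge1$.

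The normalized innovations $\nu_t$ are independent $\cN(0,I_r)$ vectors, and
\begin{equation}
\label{innov}
\nu_t=\sum_{j=0}^{t-1}\Phi^{-1/2}CF^{t-1-j}w_j+\sum_{j=1}^tG_{t-j}v_j,
\end{equation}
where
\[
G_0=\Phi^{-1/2},\qquad G_k=-\Phi^{-1/2}CF^{k-1}APC^\top\quad(k\ge1).
\]
The sequence $\{G_k\}$ is the impulse response from the measurements to the innovations.

\subsection{Digital sensor design problem}

A \emph{memoryless digital sensor} is a sequence of maps $b_t=f_t(x_t,\omega)$, $t\ge1$. Here $\omega$ is common randomness, independent of the process noise. For each $t$ and $\omega$, the range of $f_t(\cdot,\omega)$ is a uniquely decodable set of binary words. Let $l_t$ be $\log2$ times the length of $b_t$. An estimator produces $z_t$ from $(b^t,u^{t-1},\omega)$, where $u^{t-1}$ includes $u_0$. The digital sensor design problem is
\begin{align*}
\text{\bf (P-DS):}\quad R_{\mathrm{DS}}=\inf\;&\limsup_{T\to\infty}\,\sup_u\frac1T\sum_{t=1}^T\E\,l_t\\
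\text{s.t.}\;&\limsup_{T\to\infty}\,\sup_u\frac1T\sum_{t=1}^T\E\|x_t-z_t\|_\Theta^2\le D.
\end{align*}
The infimum is over sensors and estimators, and the suprema are over deterministic input sequences. We denote by {\bf (P-DS$_0$)} the same problem with $u\equiv0$, and by $R^0_{\mathrm{DS}}$ its value. Clearly $R^0_{\mathrm{DS}}\le R_{\mathrm{DS}}$.

\subsection{Regularity and dispersion}

\begin{definition}
\label{defreg}
The problem $(A,W,\Theta,D)$ is \emph{$\kappa$-regular} if $A$, $W$, $W^{-1}$, $\Theta$, $P$ and $P^{-1}$ have operator norm at most $\kappa$, and $D\ge n/\kappa$, $\RS\ge n/\kappa$.
\end{definition}

For instance, any number of independent copies of a fixed problem with positive rate is $\kappa$-regular for one fixed $\kappa$. In a $\kappa$-regular problem there is $\rho\in(0,1)$, depending only on $\kappa$, with $APA^\top\preceq\rho^2\Sigma$. Since $P\preceq\Sigma$,
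\begin{equation}
\label{decay}
\|\Sigma^{-1/2}F\Sigma^{1/2}\|\le\rho,\qquad\|P^{1/2}\Sigma^{-1}AP^{1/2}\|\le\rho,\qquad\|F^k\|+\|G_k\|\le K\rho^k.
\end{equation}

The \emph{dispersion} of the problem is
\begin{equation}
\label{defV}
V=\frac12\Big(r-\sum_{k=0}^\infty\|G_kG_k^\top\|_F^2\Big).
\end{equation}
It has the following meaning. The information carried by $y_t$, given the past, fluctuates as $\frac12|\nu_t|^2$. A memoryless sensor can shape its own noise $v_j$, and can thereby suppress the fluctuation of each $|G_kv_j|^2$. What remains is
\begin{equation}
\label{defQ}
Q_t=\frac12\big(|\nu_t|^2-r\big)-\frac12\sum_{j=1}^t\big(|G_{t-j}v_j|^2-\|G_{t-j}\|_F^2\big).
\end{equation}
For Gaussian $v_j$, this centered quadratic form is orthogonal to every quadratic form in a single $v_j$. Its variance is therefore $V_t=\frac12(r-\sum_{k<t}\|G_kG_k^\top\|_F^2)$, which decreases to $V$. By (\ref{innov}), $\sum_kG_kG_k^\top\preceq I-\Phi^{-1/2}CWC^\top\Phi^{-1/2}$. Hence $2V\ge\Tr(\Phi^{-1}CWC^\top)\ge c\log\det\Phi$, and
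\begin{equation}
\label{Vorder}
cn\le V\le n/2.
\end{equation}

We also use the matrix $Y=C^\top\Phi^{-1}C=\Sigma^{-1}(\Sigma-P)\Sigma^{-1}$ and the number
\[
\chi=\Tr\big(YA(\Sigma-P)A^\top\big).
\]
When $u\equiv0$, $\chi$ is the total variance of the part of $\Phi^{-1/2}y_{t+1}$ that is predicted by $\nu_t$.

\section{Operational Separation Principle}
\label{secmain}

\begin{theorem}
\label{thmach}
For every $\kappa$ and $\eta>0$ there is $n_0$ with the following property. Every $\kappa$-regular problem with $n\ge n_0$ admits a memoryless digital sensor with fixed-length codewords and rate at most
\[
\RS+(1+\eta)\sqrt{V\log n},
\]
together with an estimator for which $\E\|x_t-z_t\|_\Theta^2$ is finite for all $t$ and at most $D$ for all $t\ge n$. The law of the error process is the same for all inputs, including inputs generated by causal feedback from the estimator.
\end{theorem}

\begin{theorem}
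\label{thmconv}
For every $\kappa$ and $\eta>0$ there is $n_0$ such that every $\kappa$-regular problem with $n\ge n_0$ satisfies $R_{\mathrm{DS}}\ge\RS+(1-\eta)\sqrt{V\log n}$. Consequently, uniformly over $\kappa$-regular problems,
\[
R_{\mathrm{DS}}=\RS+(1+o(1))\sqrt{V\log n}\qquad(n\to\infty).
\]
\end{theorem}

The next theorem shows that a square-root loss is caused by the lack of memory alone.

\begin{theorem}
\label{thmfree}
Every $\kappa$-regular problem satisfies $R^0_{\mathrm{DS}}\ge\RS+c\chi/\sqrt n-1$. In particular, if $\chi\ge n/\kappa$ and $n$ is large, then
\[
c\sqrt n\le R^0_{\mathrm{DS}}-\RS\le(1+o(1))\sqrt{V\log n}.
\]
\end{theorem}

\begin{remark}
Some condition like $\chi\ge n/\kappa$ is needed. If $A=0$ and $u\equiv0$, there is nothing to predict, and the loss is $O(\log n)$ by \cite{sfrl}.
\end{remark}

\section{Sensor and Estimator Synthesis}
\label{secsyn}

Fix $\eta\in(0,1)$ and let $n$ be large. Let $R$ be the smallest multiple of $\log2$ that is at least $\RS+(1+2\eta)\sqrt{V\log n}$.

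\subsection{Sensor}

Put $\sigma=(\log n)^{1/4}$. Let $\mathcal S$ be the set of $v\in\mathbb{R}^r$ such that
\[
r-\sigma\sqrt n\le|v|^2\le2n,\qquad|G_kv|^2\le\|G_k\|_F^2+\sigma\rho^k\sqrt n\quad\text{for all }k\ge0.
\]
By (\ref{decay}) and (F2) of Appendix~\ref{apppre}, a standard Gaussian vector violates the constraint indexed by $k$ with probability at most $\exp(-c\sigma^2\rho^{-k})$. Hence $\mathcal S$ has Gaussian measure at least $1-Ke^{-c\sigma^2}\ge\exp(-1/\log^3n)$. Let $\gamma$ be the standard Gaussian density conditioned on $\mathcal S$. It is symmetric, and
\[
\gamma\le\mu:=2(2\pi)^{-r/2}e^{-(r-\sigma\sqrt n)/2}.
\]

For each $t$, the common randomness contains an independent Poisson process of points $(y,\tau)\in\mathbb{R}^r\times[0,\infty)$ with unit intensity. Each point carries an independent label, uniform over $e^R$ values. The sensor selects the point $(y_t,\tau_t)$ that minimizes $\tau/\gamma(y-Cx_t)$, and sends its label $b_t$.

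This is the Poisson functional representation \cite{sfrl} with random binning, as in \cite{pml}. By the mapping theorem for Poisson processes, $v_t=y_t-Cx_t$ has density $\gamma$, and $\se_t=\tau_t/\gamma(v_t)$ is an independent unit exponential variable. Given $(v_t,\se_t,b_t)$, the other points with label $b_t$ form a Poisson process of intensity at most $e^{-R}$.

\subsection{Estimator}

A \emph{path} at time $t$ is a choice of one point $(y_j',\tau_j')$ with label $b_j$ for each $j\le t$. Running (\ref{kf}) on a path gives innovations $\nu_j'$ and estimates $z_j'$. The estimator finds the path that minimizes the energy
\begin{equation}
\label{energy}
\sum_{j=1}^t\Big(\frac12|\nu_j'|^2+\frac{\tau_j'}{\mu}\Big)
\end{equation}
and outputs its final estimate $z_t'$. Almost surely only finitely many paths lie below any energy level, and the minimizer is unique. The minimization is repeated at every time, so earlier decisions can be revised.

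The point processes recentered at $Cx_t$ are independent copies of the original process, and are independent of the process noise. This holds for any causal input, because the Poisson process is translation invariant and is fresh at each step. The innovations of every path, and the error $x_t-z_t'$, are functions of these recentered processes and the noise. Hence the law of the error does not depend on the input.

In the rest of this section, $\nu_j$ and $z_j$ refer to the filter run on the points actually selected by the sensor. Let $d_j=z_j'-z_j$ for the path that is minimizing at time $t$. The following lemma, proved in Appendix~\ref{appach}, shows that decoding errors do not propagate.

\begin{lemma}
\label{lemach}
Let $\mathcal B=\{|P^{-1/2}d_t|>1/n\}$. For large $n$, $\E|d_t|^2$ is finite for every $t$, and for $t\ge n$,
\[
n\Prob(\mathcal B)+\E[|d_t|^2;\mathcal B]\le\sqrt n.
\]
\end{lemma}

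\begin{proofof}{Theorem~\ref{thmach}}
The error $e_t=x_t-z_t$ is linear in the independent centered vectors $w_j$ and $v_j$, with coefficients of norm at most $K\rho^{t-j}$. If the $v_j$ were Gaussian, we would have $\E\|e_t\|_\Theta^2=\Tr(\Theta P)$. Conditioning on an event of probability at least $1/2$ changes the mean of a quadratic form by at most twice its standard deviation. Therefore $\E\|e_t\|^2_\Theta\le\Tr(\Theta P)+K\sqrt n$.

Since $|v_j|^2\le2n$, Gaussian tail bounds give $\E[|e_t|^2;\mathcal B]\le Kn\Prob(\mathcal B)+1$. Outside $\mathcal B$ we have $|d_t|\le K/n$. Lemma~\ref{lemach} now yields
\begin{equation}
\label{almost}
\E\|x_t-z_t'\|_\Theta^2\le\Tr(\Theta P)+K\sqrt n\qquad(t\ge n).
\end{equation}

It remains to remove the last term. The optimality of $P$ has not been used, so we may apply the construction to
\[
\tilde P=(1-\epsilon)P,\qquad\tilde W=W+\epsilon APA^\top,\qquad\epsilon=K'/\sqrt n.
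\]
This leaves $\Sigma$ unchanged. The estimator produces the noise covariance $\tilde W$ by itself: it adds independent $\cN(0,\epsilon APA^\top)$ noise to its record of each $u_t$, $t\ge1$. Since $D\ge n/\kappa$, the right side of (\ref{almost}) becomes at most $D$ for a suitable constant $K'$. The term $\frac12\log\det\Phi$ increases by $-\frac n2\log(1-\epsilon)\le K\sqrt n$. Finally, (\ref{defV}) can be written as
\[
2V=n-\Tr\big[(P\Sigma^{-1})^2\big]-\sum_{k\ge0}\Tr\big[(YF^kAPSPA^\top(F^\top)^k)^2\big],
\]
so by (\ref{decay}) $V$ changes by at most $K\sqrt n$. For large $n$ the rate is at most $\RS+(1+3\eta)\sqrt{V\log n}$. As $\eta$ is arbitrary, the theorem follows.
\end{proofof}

\section{Lower Bounds}
\label{seclow}

\subsection{Decomposition of the rate loss}

In this section and in Appendices~\ref{appgap}--\ref{appfree}, $x_t$ denotes the process (\ref{plant}) with $u\equiv0$. We work with deterministic maps $f_t$ in two observation models.
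\begin{itemize}
\item In the \emph{plain model}, the observation is $o_t=b_t=f_t(x_t)$.
\item In the \emph{dithered model}, the $\theta_t$ are uniform on a torus $\mathbb{R}^n/L\mathbb{Z}^n$, independent of each other and of the process. The observation is $o_t=(s_t,b_t)$, where $s_t=\theta_t-x_t$ and $b_t=f_t(\theta_t)$.
\end{itemize}
In both models, put
\[
z_t=\E[x_t|o^t],\qquad e_t=x_t-z_t,\qquad p_t=x_t-Az_{t-1},\qquad z_0=0.
\]

A code can lose rate in two ways. The first is that its words are longer than their conditional information content. This is measured by
\[
\ell_t=l_t+\log\Prob(b_t\,|\,o^{t-1},s_t),
\]
where $s_t$ is omitted in the plain model. Kraft's inequality gives
\begin{equation}
\label{kraft}
\E e^{-\ell_t}\le1,\qquad\text{and hence}\qquad\E\ell_t\ge0,\quad\E|\ell_t|\le\E\ell_t+2.
\end{equation}
The second is that its posterior differs from that of the analog sensor. Let $\delta_t$ be the mean relative entropy of the law of $x_t$ given $(x_{t+1},o^t)$ with respect to the Gaussian density
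\begin{equation}
\label{back}
x_t\longmapsto\frac{\varphi_P(e_t)\,\varphi_W(x_{t+1}-Ax_t)}{\varphi_\Sigma(p_{t+1})}.
\end{equation}
This density has mean $z_t+PA^\top\Sigma^{-1}p_{t+1}$. Its covariance $(P^{-1}+A^\top W^{-1}A)^{-1}$ is the variable $\Pi$ of the SDP in \cite{tkpm}.

\begin{lemma}
\label{lemgap}
Suppose that a finite rate $R$ is achieved in (P-DS), respectively in (P-DS$_0$), and let $\Delta=R-\RS+1$. Then $\Delta\ge1$. For all large $T$, there are deterministic maps $f_1,\dots,f_T$ in a dithered model, respectively in the plain model, such that
\begin{equation}
\label{gap}
\frac1T\sum_{t=1}^T(\E\ell_t+\delta_t)\le\Delta.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{appgap}, uses the dual solution of (\ref{sdp}). Both lower bounds come from a conflict between the two terms in (\ref{gap}). If the $\delta_t$ are small, then $\ell_t$ must fluctuate. By (\ref{kraft}) it is essentially nonnegative, so its mean must be large.

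\subsection{Sensors that work for every input}

Consider the dithered model. For a given $t$, let $\xi=(W_j^{-1/2}w_j)_{0\le j<t}$, which is a standard Gaussian vector. Write the first sum in (\ref{innov}) as $N_t\xi$. The variable $\ell_t$ is a function of $(\theta^t,\xi)$, and $\nabla$ denotes the gradient in $\xi$. Define also
\[
\zeta_t=W_{t-1}^{-1}w_{t-1}-A^\top W^{-1}w_t,\qquad\mathcal F_t=\sigma\big(o_t,\,(x_j,\theta_j)_{j\ne t}\big).
\]
Every observation is $\mathcal F_t$-measurable. The next lemma couples an arbitrary code to the analog sensor. Its proof is in Appendix~\ref{appcouple}.

\begin{lemma}
\label{lemcouple}
Assume (\ref{gap}) in the dithered model, and let $\eta\in(0,1)$. On an enlarged probability space there are vectors $v_t\sim\cN(0,I_r)$ such that the pairs $(\theta_t,v_t)$ are independent of each other and of the process noise. There are also variables $Z_t\ge0$ with $\frac1T\sum_t\E Z_t^2\le K_\eta\Delta$ such that the following hold for $t\le T$.
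\begin{itemize}
\item[(i)] The vector $a_t=\E[C^\top v_t-\zeta_t\,|\,\mathcal F_t,(v_j)_{j\ne t}]$ is a function of $(\theta_t,\zeta_t)$, and $|a_t|\le\eta\sqrt n+Z_t$.
\item[(ii)] The variable $\ell_t$ is smooth in $\xi$. With $\nu_t$ defined by (\ref{innov}), $|\nabla\ell_t+N_t^\top\nu_t|\le\eta\sqrt n+Z_t$.
\end{itemize}
\end{lemma}

The lemma does not approximate $\ell_t$ on the scale $\sqrt{n\log n}$. It controls only the gradient. To pass from the gradient to the lower tail, we integrate by parts and then run Herbst's argument \cite{blm} in reverse.

\begin{proofof}{Theorem~\ref{thmconv}}
Take a code as in Lemma~\ref{lemgap}. By (\ref{Vorder}) we may assume $\Delta\le\sqrt{n\log n}$. Fix a small $\eta>0$, and let $n$ be large. Averaging over time, we find $t$ such that
\begin{equation}
\label{goodt}
\E\ell_t\le(1+\eta)\Delta,\qquad\sum_{j\le t}\rho^{t-j}\E Z_j^2\le K_\eta\Delta.
\end{equation}
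Indeed, both quantities are nonnegative, so it suffices to minimize the first plus a sufficiently small multiple of the second.

\emph{Step 1: Integration by parts.} For $1\le j<t$, let $E_j$ be the derivative of $\xi$ with respect to $x_j$, the other states being fixed. Then $\zeta_j=E_j^\top\xi$. Since $F-A=-APS$, we also have $N_tE_j=G_{t-j}C$. Put
\[
m_j=-PA^\top(F^\top)^{t-1-j}C^\top\Phi^{-1/2}\sum_{i=j+1}^tG_{t-i}v_i,
\]
so that $Cm_j=G_{t-j}^\top\sum_{i>j}G_{t-i}v_i$. Define the vector field
\[
\Psi=N_t^\top\Big(\frac12N_t\xi+\sum_{j\le t}G_{t-j}v_j\Big)+\sum_{j<t}E_jm_j.
\]
It is a linear function of $(\xi,v)$ with operator norm at most $K$, and $\E|\Psi|^2\le Kn$. Let $\Gamma=N_tN_t^\top$ and $\Gamma_j=G_{t-j}G_{t-j}^\top$, so that $\Gamma+\sum_j\Gamma_j=I$. Expanding (\ref{defQ}) gives
\begin{equation}
\label{Qdiv}
Q_t=\langle\xi,\Psi\rangle-\dv_\xi\Psi+\sum_{j<t}\langle C^\top v_j-\zeta_j,m_j\rangle.
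\end{equation}
Similarly,
\begin{equation}
\label{pairing}
\E\langle N_t^\top\nu_t,\Psi\rangle=\frac12\Tr\Gamma^2+\sum_j\Tr(\Gamma\Gamma_j)+\sum_{j<i}\Tr(\Gamma_j\Gamma_i)=V_t.
\end{equation}

Let $\psi=\max\{\ell_t+\log n,0\}$. By (\ref{kraft}), $\Prob(\psi=0)\le1/n$ and $\E\psi\le\E\ell_t+\log n+1$. For $\lambda>0$, let $\mathcal L(\lambda)=\E e^{-\lambda\psi}$. Let $\Prob_\lambda$ be the law with density $e^{-\lambda\psi}/\mathcal L(\lambda)$, and let $\mathcal H(\lambda)=\KL(\Prob_\lambda\|\Prob)$.

Multiply (\ref{Qdiv}) by this density and take expectations. The density is bounded and locally Lipschitz in $\xi$, with a square-integrable gradient. We may thus integrate by parts in $\xi$ with $(\theta,v)$ fixed. In the $j$th term of the last sum, we condition on $\mathcal F_j$ and $(v_i)_{i\ne j}$, which determine $\psi$ and $m_j$. The result is
\begin{equation}
\label{stein}
\E_\lambda Q_t=\lambda\,\E_\lambda\big[1_{\{\psi>0\}}\langle-\nabla\ell_t,\Psi\rangle\big]+\sum_{j<t}\E_\lambda\langle a_j,m_j\rangle.
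\end{equation}

\emph{Step 2: A lower bound on the entropy.} Suppose $\mathcal L(\lambda)\ge n^{-1/2+\eta}$. Then $d\Prob_\lambda/d\Prob\le n^{1/2-\eta}$ and $\mathcal H\le\log n$. By (\ref{goodt}),
\[
\sum_{j\le t}\rho^{t-j}\E_\lambda Z_j^2\le K_\eta n^{1-\eta}\sqrt{\log n}\le\eta^2n.
\]
By (F2) and (\ref{pairing}), $\E_\lambda|\Psi|^2\le Kn$ and $\E_\lambda\langle N_t^\top\nu_t,\Psi\rangle\ge V_t-K\sqrt{n\log n}$. By the Cauchy-Schwarz inequality under $\Prob$, the event $\{\psi=0\}$ contributes at most $n^{1/2-\eta}\cdot Kn\cdot n^{-1/2}$ to the latter expectation. Hence, by Lemma~\ref{lemcouple}(ii), the first term on the right of (\ref{stein}) is at least $\lambda(V_t-K\eta n)$.

Under $\Prob$, the vector $m_j$ is centered Gaussian and independent of $a_j$, with covariance at most $K\rho^{2(t-j)}I$. Apply (F3) to its component along $a_j$. By Cauchy-Schwarz and Lemma~\ref{lemcouple}(i),
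\[
\sum_{j<t}|\E_\lambda\langle a_j,m_j\rangle|\le K\sqrt{1+\mathcal H}\,\sum_{j<t}\rho^{t-j}(\E_\lambda|a_j|^2)^{1/2}\le K\eta\sqrt{n(1+\mathcal H)}.
\]
Finally, (F2) gives $\E_\lambda Q_t\le\sqrt{2V_t\mathcal H}+K\mathcal H$. Substitute these three bounds into (\ref{stein}), and use $V_t\ge V\ge cn$. We obtain
\begin{equation}
\label{entlow}
1+\mathcal H(\lambda)\ge\tfrac12V'\lambda^2,\qquad V'=(1-K\eta)V.
\end{equation}

\emph{Step 3: Integration in $\lambda$.} Inequality (\ref{entlow}) and the bound $\mathcal H\le\log n$ cannot both hold for all $\lambda$. Since $\mathcal L$ is continuous and nonincreasing, there is $\lambda_*$ with $\mathcal L(\lambda_*)=n^{-1/2+\eta}$, and (\ref{entlow}) holds on $(0,\lambda_*]$. The function $\lambda^{-1}\log\mathcal L(\lambda)$ tends to $-\E\psi$ as $\lambda\to0$. Its derivative is
\[
\mathcal H(\lambda)/\lambda^2\ge V'/2-\min\{V'/2,\lambda^{-2}\}.
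\]
The minimum has integral $\sqrt{2V'}$ over $(0,\infty)$. Therefore
\[
\E\psi\ge\frac{(1/2-\eta)\log n}{\lambda_*}+\frac{V'\lambda_*}2-\sqrt{2V'}\ge\sqrt{(1-2\eta)V'\log n}-\sqrt{2V'}.
\]
With (\ref{goodt}), this gives $R-\RS\ge(1-K\eta)\sqrt{V\log n}$ for large $n$. As $\eta$ is arbitrary, the lower bound follows. The second assertion follows by combining it with Theorem~\ref{thmach}.
\end{proofof}

\subsection{Processes without input}

In the plain model, $\ell_t$ depends on the noise only through the discrete messages, so the preceding argument is unavailable. We use second differences instead. Change coordinates so that $W=I$. This preserves $\chi$, and the norms of $A$, $P$ and $P^{-1}$ remain at most $K$.

For a given $t$, let $(X_s)_{0\le s\le1}$ be a Brownian motion that starts at $X_0=Ax_t$ and ends at $X_1=x_{t+1}$. It is obtained by adding an independent Brownian bridge to $Ax_t+sw_t$. Put
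\[
\hat z=Az_t,\qquad\Sigma_s=APA^\top+sI,\qquad\Xi=\operatorname{Cov}(X_{1/5}).
\]
The following lemma is proved in Appendix~\ref{appfree}.

\begin{lemma}
\label{lemfree}
Assume (\ref{gap}) in the plain model, with $T\ge2$. There are $t\ge1$, $\tau\in[2/5,3/5]$, a square-integrable vector $\bar y=\bar y(X_\tau,b_{t+1})$, and real functions $\phi_1,\phi_2$ such that
\begin{align}
&\E\big|\langle\hat z,\Sigma^{-1}P\bar y\rangle+\phi_1(X_\tau,b^t)+\phi_2(X_\tau,b_{t+1})\big|\le K\Delta,\label{additive}\\
&\E\big|\E[\hat z|X_{1/5}]-(I-\Sigma_{1/5}\Xi^{-1})X_{1/5}\big|^2\le K\Delta,\label{linpast}\\
&\E\big|\E[\bar y|X_\tau,X_{4/5}]-SX_{4/5}\big|^2\le K\Delta.\label{linfut}
\end{align}
\end{lemma}

By (\ref{additive}), an inner product between the past and the future is nearly a sum of a function of each. We contradict this by anti-concentration of inner products, in the spirit of lower bounds for the gap-Hamming problem \cite{chakrabarti}.

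\begin{proofof}{Theorem~\ref{thmfree}}
Given $X_\tau$, the past $(x^t,(X_s)_{s\le\tau})$ and the future $(X_s)_{s\ge\tau}$ are independent. The past determines $b^t$. Because the sensor is memoryless, the future determines $b_{t+1}$. Draw two conditionally independent copies of each, and mark the second copies by primes. All four past-future pairs have the original law. In the alternating sum of the expression in (\ref{additive}) over these pairs, $\phi_1$ and $\phi_2$ cancel. Thus
\begin{equation}
\label{rect}
\E\big|\langle\hat z-\hat z',\Sigma^{-1}P(\bar y-\bar y')\rangle\big|\le K\Delta.
\end{equation}

Let $g_1=X_{1/5}-X'_{1/5}$ and $g_2=X_{4/5}-X'_{4/5}$. These are independent centered Gaussian vectors, independent of $X_\tau$, with covariances between $cI$ and $KI$. Condition the inner product in (\ref{rect}) on $X_\tau$ and on the four values at times $1/5$ and $4/5$. By (\ref{linpast}) and (\ref{linfut}), its conditional expectation is
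\[
\big\langle(I-\Sigma_{1/5}\Xi^{-1})g_1+\varepsilon_1,\ \Sigma^{-1}P(Sg_2+\varepsilon_2)\big\rangle,\qquad\E|\varepsilon_i|^2\le K\Delta.
\]
Here $\varepsilon_1$ is independent of $g_2$, and $\varepsilon_2$ is independent of $g_1$. The two mixed terms therefore have $L^1$ norm at most $K\sqrt\Delta$. The term containing both errors has $L^1$ norm at most $K\Delta$. The remaining term is $g_1^\top Mg_2$, where $M=(I-\Xi^{-1}\Sigma_{1/5})Y$. By (F2) its $L^1$ norm is at least $c\|M\|_F$. Since $\Delta\ge1$, we conclude that $\Delta\ge c\|M\|_F$.

By induction $\operatorname{Cov}(x_t)\succeq\Sigma$, so $\Xi\succeq\Sigma_{1/5}+A(\Sigma-P)A^\top$. The two matrices on the right are bounded, and $\Sigma_{1/5}\succeq I/5$. It follows that
\[
\Sigma_{1/5}-\Sigma_{1/5}\Xi^{-1}\Sigma_{1/5}\succeq cA(\Sigma-P)A^\top.
\]
Hence $K\sqrt n\|M\|_F\ge\Tr(\Sigma_{1/5}M)\ge c\chi$, and $\Delta\ge c\chi/\sqrt n$. The upper bound is Theorem~\ref{thmach}.
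\end{proofof}

\section{Applications and Related Works}
\label{secapp}

\subsection{Zero-delay source coding}

Take $A=aI$, $W=wI$, $\Theta=I$ and $D=np$, and suppose that $d=p/(a^2p+w)<1$. Then $P=pI$ and
\[
\RS=\frac n2\log\frac1d,\qquad V=\frac n2\Big(1-d^2-\frac{a^4d^2(1-d)^4}{1-a^4d^4}\Big),\qquad\chi=na^2(1-d)^2.
\]
For example, $a=w=p=1$ gives $V=11n/30$ and $\chi=n/4$. The last term of $V$ comes from the noise of earlier measurements, and vanishes in the static case $a=0$.

Now let $u\equiv0$ and $a\ne0$. An encoder with memory can apply \cite{sfrl} to its prediction error at each step, and loses only $O(\log n)$; see also \cite{atay}. By Theorem~\ref{thmfree}, the best memoryless encoder loses $n^{1/2+o(1)}$. Thus encoder memory does not affect the limiting rate per dimension, but it reduces the redundancy from a power of $n$ to a logarithm.

\subsection{Networked control theory}

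Consider a stabilizable LQG problem with input matrix $B$ and positive definite state and control weights. Let $\mathsf R$ be the control weight, $\mathsf S$ the stabilizing Riccati solution and $\mathsf K$ the optimal gain. Put $\Theta=\mathsf K^\top(B^\top\mathsf SB+\mathsf R)\mathsf K$. By completion of squares, the control $\mathsf Kz_t$ has average cost at most $\Tr(W\mathsf S)$ plus the average of $\E\|x_t-z_t\|_\Theta^2$. The least directed information compatible with cost $\Tr(W\mathsf S)+D$ is given by (\ref{sdp}) \cite{lqg}.

The proof of Theorem~\ref{thmach} allows feedback, and it uses only $\Theta\succeq0$. Hence, under the bounds of Definition~\ref{defreg}, this cost is attained by a memoryless fixed-length sensor whose rate exceeds the least directed information by at most $(1+o(1))\sqrt{V\log n}$. Theorems~\ref{thmconv} and~\ref{thmfree} do not cover a sensor tailored to one particular controller.

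\section{Conclusion}
\label{secconc}

For well-conditioned processes of large dimension, the sensor-estimator separation principle has a digital counterpart. A memoryless sensor attains the SDP value to first order. When it must work for every input, the solution of the SDP also determines the second-order term. Without inputs, and when $\chi$ is of order $n$, the loss lies between orders $\sqrt n$ and $\sqrt{n\log n}$; its exact order is open. Our construction uses common randomness and a search over all paths, and we make no claim that it is computationally efficient.

\appendices

\section{Mathematical Preliminaries}
\label{apppre}

We use the chain rule for relative entropy and the following standard facts.

\begin{itemize}
\item[(F1)] Talagrand's inequality \cite{talagrand} states that the quadratic Wasserstein distance satisfies $\mathcal W_2(\pi,\cN(m,\Gamma))^2\le2\|\Gamma\|\,\KL(\pi\|\cN(m,\Gamma))$. The squared distance between the two means obeys the same bound.

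\item[(F2)] Let $X=g^\top Mg-\Tr M$, where $g$ is standard Gaussian, $M$ is symmetric and $\|M\|\le b$. Its variance is $s^2=2\|M\|_F^2$, and $\log\E e^{\lambda X}\le\lambda^2s^2/(2(1-2b|\lambda|))$ for $2b|\lambda|<1$. Consequently \cite[Chapters 2 and 4]{blm},
\[
\Prob(X>x)\le\exp\Big(-\frac{x^2}{2(s^2+2bx)}\Big),\qquad|\E'X|\le s\sqrt{2\mathcal H}+2b\mathcal H
\]
for $x>0$ and any law $\Prob'$ with $\KL(\Prob'\|\Prob)=\mathcal H$. Moreover $\E X^4\le15s^4$, so $\E|X|\ge s/\sqrt{15}$.

\item[(F3)] Suppose that $X$ is conditionally centered Gaussian with variance at most $s^2$. Then $\E e^{X^2/(4s^2)}\le\sqrt2$. By the entropy inequality, $\E'X^2\le4s^2(1+\mathcal H)$, with $\Prob'$ and $\mathcal H$ as in (F2).

\item[(F4)] Let $e\sim\pi$ be independent of $w\sim\cN(0,W)$, and let $\pi'$ be the law of $Ae+w$. Then $\KL(\pi'\|\cN(0,\Sigma))\le\rho^2\KL(\pi\|\cN(0,P))$. Indeed, in whitened coordinates this channel is an Ornstein-Uhlenbeck channel of correlation $\rho$, followed by another channel that preserves the standard Gaussian law. The first channel contracts relative entropy by $\rho^2$, by the logarithmic Sobolev inequality \cite{gross}.

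\item[(F5)] Let $\pi$ be a smooth positive density with $-\nabla^2\log\pi\preceq bI$, and let $U$ be a smooth vector field. Then
\[
\E_\pi\big(\dv U+\langle U,\nabla\log\pi\rangle\big)^2\le b\,\E_\pi|U|^2+\E_\pi\|\nabla U\|_F^2.
\]
For compactly supported $U$, two integrations by parts show that the left side equals $\E_\pi[\Tr((\nabla U)^2)-U^\top(\nabla^2\log\pi)U]$. The general case follows by cutoff and Fatou's lemma.
\end{itemize}

\section{Proof of Lemma~\ref{lemach}}
\label{appach}

\emph{Step 1: The last error cluster.} Write $|d|_*=|P^{-1/2}d|$. By (\ref{kf}),
\begin{equation}
\label{drec}
d_j=Ad_{j-1}+PC^\top\Phi^{1/2}(\nu_j'-\nu_j).
\end{equation}
If the minimizing path uses the true point at time $j$, then $d_j=P\Sigma^{-1}Ad_{j-1}$. In that case $|d_j|_*\le\rho|d_{j-1}|_*$ by (\ref{decay}).

On $\mathcal B$, let $s<t$ be the last time with $|d_s|_*\le1/n$; recall that $d_0=0$. We call $\{s+1,\dots,t\}$ the \emph{window}, and let $m=t-s$. Let $\mathcal I$ be the set of times in the window at which the path uses a wrong point, and let $k=|\mathcal I|$. Necessarily $s+1\in\mathcal I$.

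Below, vectors are stacked over the window. Let $\tilde y=y'-y$, which is supported on $\mathcal I$. Let $\mathcal G$ be the block lower triangular Toeplitz matrix with blocks $G_0,G_1,\dots$. Then $\nu'=\nu+\beta+\mathcal G\tilde y$, where $\beta$ is the response to $d_s$ and $|\beta|\le K/n$. Compare the minimizing path with the path that follows it up to time $s$ and uses the true points afterwards. Since $\tau_j/\mu\le\se_j$, minimality of (\ref{energy}) gives
\begin{equation}
\label{optimal}
\frac12|\nu+\beta+\mathcal G\tilde y|^2+\sum_{j\in\mathcal I}\frac{\tau_j'}\mu\le\frac12|\nu+\beta|^2+\sum_{j\in\mathcal I}\se_j.
\end{equation}
Let $U_m=1+\sum_{j=t-m+1}^t(|\nu_j|^2+\se_j)$. From (\ref{optimal}) and (\ref{drec}),
\begin{equation}
\label{size}
|\nu'-\nu|^2+|\mathcal G\tilde y|^2\le KU_m,\qquad|d_t|^2\le K^kU_m.
\end{equation}
In particular $\E|d_t|^2<\infty$ for every $t$. From now on let $t\ge n$.

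In (\ref{innov}), the second sum has norm at most $K\sqrt n$. The first sum, stacked over time, is Gaussian with covariance at most $I$. Hence there is a constant $K_1\ge1$ such that $\E[U_m;U_m>K_1nm]\le e^{-nm}$ for each fixed $m$. Windows with $U_m>K_1nm$ thus contribute at most $\sum_mK^me^{-nm}=o(1)$ to the quantity in the lemma. We may assume $U_m\le K_1nm$.

\emph{Step 2: Errors are dense in the window.} The quantity $\log\max\{1,n|d_j|_*\}$ is zero at time $s$ and positive throughout the window. At a time outside $\mathcal I$, it decreases by at least $\log(1/\rho)$. At a time $j\in\mathcal I$, it increases by at most $\log(Kn(1+|\nu_j'-\nu_j|))$. By (\ref{size}) and concavity,
\[
(m-k)\log(1/\rho)\le k\log\big(Kn\sqrt{nm/k}\big).
\]
Hence $m\le Kk\log n$. For a given $k$, there are therefore at most $(K\log n)^k$ possible sets $\mathcal I$.

\emph{Step 3: Comparison with Gaussian noise.} Fix one such set $\mathcal I$; it determines the window. Call a time $i$ \emph{remote} if $i\le t-m-\log^2n$. By (\ref{decay}), the remote noises always satisfy
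\begin{equation}
\label{remote}
\sum_{j\text{ in the window}}\ \sum_{i\text{ remote}}|G_{j-i}v_i|\le1/n.
\end{equation}
Standard Gaussian vectors satisfy (\ref{remote}) with probability at least $1/2$. Replace the remote $v_i$ by an auxiliary independent family of standard Gaussian vectors conditioned on (\ref{remote}). Let $\bar\nu_j$ and $\bar Q_j$ be the resulting values of (\ref{innov}) and (\ref{defQ}).

The joint law of the noises that generate $\bar\nu$ is bounded by a multiple of the fully Gaussian law. The multiple is at most $2\exp((m+\log^2n+1)/\log^3n)\le4^k$. Also $|\bar\nu-\nu|\le2/n$. By (\ref{remote}) and the definition of $\mathcal S$, for $j$ in the window,
\begin{equation}
\label{shell}
\tfrac12(|\bar\nu_j|^2-r)\le\bar Q_j+K\sigma\sqrt n.
\end{equation}
Replacing $\nu+\beta$ by $\bar\nu$ changes the difference of the two sides of (\ref{optimal}) by at most $K|\mathcal G\tilde y|/n\le k$. So the cluster $\mathcal I$ can occur only on the event $\mathcal E_{\mathcal I}$ that some wrong points with the right labels, one at each time in $\mathcal I$, satisfy
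\begin{equation}
\label{EI}
\frac12|\bar\nu+\mathcal G\tilde y|^2+\sum_{j\in\mathcal I}\frac{\tau_j'}\mu\le\frac12|\bar\nu|^2+\sum_{j\in\mathcal I}\se_j+k.
\end{equation}

\emph{Step 4: Probability of a cluster.} Define
\[
X_{\mathcal I}=\Big(\prod_{j\in\mathcal I}\frac{e^{-|\bar\nu_j|^2/2}}{\sqrt{\det(2\pi\Phi)}}\Big)\int e^{(|\bar\nu|^2-|\bar\nu+\mathcal G\tilde y|^2)/2}\,d\tilde y_{\mathcal I}.
\]
Under the fully Gaussian law, $\E X_{\mathcal I}=1$. To see this, take $\bar\nu+\mathcal G\tilde y$ as the outer integration variable. The inner integral is then one, because $\tilde y_{\mathcal I}\mapsto(\mathcal G\tilde y)_{\mathcal I}$ is block triangular with determinant $(\det\Phi)^{-k/2}$.

Bound the indicator of (\ref{EI}) by the exponential of the right side minus the left side. Integrate against the intensity of the wrong points, which is at most $e^{-R}$ at each time. Using the value of $\mu$ and (\ref{shell}), the conditional probability of $\mathcal E_{\mathcal I}$, given all noises and the $\se_j$, is at most
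\[
X_{\mathcal I}\exp\sum_{j\in\mathcal I}\big(\bar Q_j+\se_j+K\sigma\sqrt n+\RS-R\big).
\]
This is at most $n^{-k}$ unless one of the following holds:
\[
X_{\mathcal I}>n^k,\qquad\sum_{j\in\mathcal I}\se_j>4k\log n,\qquad\sum_{j\in\mathcal I}\bar Q_j>k(1+\eta)\sqrt{V\log n}.
\]
Under the fully Gaussian law, each of the first two events has probability at most $n^{-k}$. The sum in the third is a quadratic form of operator norm at most $K$. It is an orthogonal projection of $\frac12\sum_{j\in\mathcal I}(|\bar\nu_j|^2-r)$, so its variance is at most $kn/2$. By (F2), the third event has probability at most $n^{-c_1k}$ for a constant $c_1>0$.

For $k\le1/c_1$ we need a sharper bound. All times in the window then exceed $n/2$, so $V_j\le V+1$. By (F2) and a union bound over $j\in\mathcal I$, the third event has probability at most $kn^{-(1+\eta)/2}$.

Combining the two ranges of $k$, and including the factor $4^k$, we obtain $\Prob(\mathcal E_{\mathcal I})\le n^{-1/2-\eta'k}$ for some $\eta'>0$ depending only on $\kappa$ and $\eta$. By (\ref{size}) and Step 2,
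\[
n\Prob(\mathcal B)+\E[|d_t|^2;\mathcal B]\le o(1)+\sum_{k\ge1}(K\log n)^k\,(nk\log n)\,n^{-1/2-\eta'k}=o(\sqrt n),
\]
uniformly in $t\ge n$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lemgap}}
\label{appgap}

Fix $\epsilon>0$. For large $T$, the average rate and distortion up to time $T$ are at most $R+\epsilon$ and $D+\epsilon$ for every admissible input.

\emph{Step 1: Reduction of (P-DS) to a dithered model.} The controlled state is $x_t+s_t$, where $s_1=u_0$ and $s_{t+1}=As_t+u_t$. Every sequence $s^T$ arises in this way. Draw $s^T$ uniformly from $[0,L)^{nT}$, and feed $\theta_t=x_t+s_t\bmod L$ to the sensor. The $\theta_t$ are uniform, and independent of each other and of the process. As $L\to\infty$, the probability that the reduction modulo $L$ changes any argument tends to zero.

Use the original estimator, subtract $s_t$, and project the result onto a large ball of the norm $\|\cdot\|_\Theta$. Let $L$, and then the radius, tend to infinity. This shows that the distortion can be kept below $D+2\epsilon$.

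For the rate, draw $s^T$ instead from $[-\sqrt L,L+\sqrt L)^{nT}$. Then the density of $x^T+s^T$ is at least $(1-o(1))L^{-nT}$ on $[0,L)^{nT}$. The original guarantee therefore bounds the rate under uniform $\theta^T$ by $R+2\epsilon$ for large $L$.

\emph{Step 2: The dual certificate.} In either model, include $\omega$ among the observations for the moment. The program (\ref{sdp}) is convex and strictly feasible. Hence there are $\alpha\ge0$ and $\Lambda\succeq0$ such that
\[
P^{-1}-A^\top\Sigma^{-1}A=\alpha\Theta+\Lambda-A^\top\Lambda A,\qquad\Tr(\Lambda(\Sigma-P))=0,\qquad\alpha(\Tr(\Theta P)-D)=0.
\]
Let $P_t=\E e_te_t^\top$, and let $h$ denote differential entropy. We have $h(x_t|x_{t+1},o^t)=h(x_t|o^t)+h(w_t)-h(x_{t+1}|o^t)$. Taking the expected logarithm of (\ref{back}) thus gives
\[
\delta_t=h(x_{t+1}|o^t)-h(x_t|o^t)-\RS+\tfrac12\Tr\big[(P^{-1}-A^\top\Sigma^{-1}A)(P_t-P)\big].
\]
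Moreover $\E\ell_t=\E l_t-h(x_t|o^{t-1})+h(x_t|o^t)$. All these entropies are finite, since the expected lengths are finite. Summing over $t$,
\begin{align*}
\sum_{t=1}^T(\E\ell_t+\delta_t)={}&\sum_{t=1}^T(\E l_t-\RS)+\frac\alpha2\sum_{t=1}^T(\Tr(\Theta P_t)-D)\\
&+\frac12\sum_{t=1}^T\Tr\big[(\Lambda-A^\top\Lambda A)(P_t-P)\big]+h(x_{T+1}|o^T)-h(x_1).
\end{align*}
Put $P_0=P$. Since $P_t\preceq AP_{t-1}A^\top+W$, complementary slackness gives $\Tr[\Lambda(P_t-P)]\le\Tr[A^\top\Lambda A(P_{t-1}-P)]$. The third sum therefore telescopes to at most $\Tr(A^\top\Lambda AP)$. Since $\Theta\succ0$, we have $\Tr P_T=O(T)$, and so $h(x_{T+1}|o^T)\le O(\log T)$.

Dividing by $T$, the average of $\E\ell_t+\delta_t$ is at most $R-\RS+(2+\alpha)\epsilon+o(1)$ as $T\to\infty$. This average is nonnegative, so $R\ge\RS$. For small $\epsilon$ and large $T$ it is below $\Delta$. Finally, it is the mean over $\omega$ of the same quantity for the deterministic maps $f_t(\cdot,\omega)$. Some value of $\omega$ therefore satisfies (\ref{gap}). \hfill$\blacksquare$

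\section{Proof of Lemma~\ref{lemcouple}}
\label{appcouple}

Define $q_t=\Sigma^{-1}p_t-P^{-1}e_t$. Then $p_1=w_0$ and
\begin{equation}
\label{qrec}
p_{t+1}=Fp_t-APq_t+w_t,\qquad z_t-Az_{t-1}=P(Sp_t+q_t).
\end{equation}
These are the equations of the filter (\ref{kf}), with $q_t$ in place of $C^\top v_t$. Steps 1--3 show that $q_t$ is close to a Gaussian vector coupled to $\theta_t$ alone. In these steps $t$ is fixed and $d=\delta_{t-1}+\delta_t$, with $\delta_0=0$. We write $X\simeq X'$ if $\E|X-X'|^2\le Kd$.

\emph{Step 1: The local posterior.} Let $\Omega=W_{t-1}^{-1}+A^\top W^{-1}A$ and $M=\Omega+S$. Put
\[
g=\Omega^{-1}\zeta_t=x_t-\E[x_t|x_j,\,j\ne t]\sim\cN(0,\Omega^{-1}).
\]
Because the sensor is memoryless, the state sequence is Markov given the observations. The law of $(x_{t-1},x_t)$ given $(x_{t+1},o^t)$ is thus at mean relative entropy $d$ from the product of the kernels (\ref{back}) at times $t-1$ and $t$. For $t=1$, only the second kernel is present.

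Condition also on $x_{t-1}$. This does not increase the mean relative entropy, and the true law becomes the law of $x_t$ given $\mathcal F_t$. By (\ref{back}), the reference log-density has gradient
\[
q_t-\zeta_t=(q_t+Sg)-Mg
\]
in $x_t$. The vector $q_t+Sg$ is $\mathcal F_t$-measurable, because $q_t+Sx_t=P^{-1}z_t-\Sigma^{-1}Az_{t-1}$. So under the reference law, $g$ is Gaussian with mean $M^{-1}(q_t+Sg)$ and covariance $M^{-1}$.

The pair $(\theta_t,g)$ is independent of $(x_j,\theta_j)_{j\ne t}$. These variables, together with $O=(\theta_t-g,b_t)$, generate $\mathcal F_t$. Hence the law of $g$ given $\mathcal F_t$ equals its law given $O$. Let $\hat g=\E[g|O]$. Centering the reference Gaussian at the true mean can only reduce relative entropy. With (F1), we obtain
\begin{equation}
\label{local}
\E\,\KL\big(\operatorname{Law}(g|O)\,\|\,\cN(\hat g,M^{-1})\big)\le d,\qquad q_t\simeq q:=M\hat g-Sg.
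\end{equation}

\emph{Step 2: The vector $q$ nearly depends on $\theta_t$ alone.} Let $g'$ be an independent copy of $g$. Define $O'$, $\hat g'$ and $q'$ from $g'$ and the same $\theta_t$. With $h=g-g'$, we have $\sigma(O,h)=\sigma(O',h)$. Given $O$, the vector $h$ is an observation of $g$ in independent Gaussian noise of precision $\Omega$. By (\ref{local}), the chain rule and (F1),
\[
(M+\Omega)\E[g|O,h]\simeq M\hat g+\Omega h.
\]
By symmetry, $(M+\Omega)\E[g'|O,h]\simeq M\hat g'-\Omega h$. Subtracting gives $M(\hat g-\hat g')\simeq Sh$, that is, $q\simeq q'$. Therefore
\[
q\simeq q^\circ:=\E[q|\theta_t].
\]

\emph{Step 3: The vector $q^\circ$ is nearly Gaussian.} By (\ref{local}) and (F1), there is $\gamma\sim\cN(0,M)$, independent of $O$, with $M(g-\hat g)\simeq\gamma$. Let $B=\Omega M^{-1}$. From the definition of $q$,
\begin{equation}
\label{three}
q^\circ\simeq\Omega\hat g-SM^{-1}\gamma,\qquad\Omega\hat g\simeq Bq^\circ+BSg,\qquad\Omega g-q^\circ\simeq\gamma.
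\end{equation}
In each of the first two relations, the two terms on the right are independent. The matrices $M^{-1/2}SM^{-1/2}$ and $M^{-1/2}\Omega M^{-1/2}$ are positive semidefinite and sum to $I$. Diagonalizing them shows that $B$ is nonexpansive in the norm $|M^{-1/2}\cdot|$, and that
\[
BS\Omega^{-1}SB^\top+SM^{-1}S=S-BSB^\top,\qquad S_k:=B^kS(B^\top)^k\preceq(K/k)I.
\]
Let $\mathcal T$ map the law of a vector $X$ to the law of $BX$ plus independent $\cN(0,S-BSB^\top)$ noise. By (\ref{three}), $\mathcal T$ moves the law of $q^\circ$ by at most $K\sqrt d$ in $\mathcal W_2$. Iterating $k$ times,
\begin{equation}
\label{iterate}
\mathcal W_2\big(\operatorname{Law}(q^\circ),\ \operatorname{Law}(B^kq^\circ)*\cN(0,S-S_k)\big)\le Kk\sqrt d.
\end{equation}

We next bound $B^kq^\circ$. Let $b=\Tr(B^kM(B^\top)^k)\le Kn$. By the Gaussian Poincar\'e inequality, $\E\max\{|B^k\gamma|-\sqrt b,0\}^2\le K$. Apply $B^k$ to the third relation in (\ref{three}), and take conditional $L^2$ norms given $\theta_t$. Since $g$ is centered and independent of $\theta_t$,
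\[
\big(|B^kq^\circ|^2+b-\Tr S_k\big)^{1/2}\le\sqrt b+Z',\qquad\E Z'^2\le K(1+d).
\]
Squaring gives $|B^kq^\circ|^2\le Kn/k+(1+k)Z'^2$.

Now take a coupling that attains (\ref{iterate}), and add independent $\cN(0,S_k)$ noise to its Gaussian summand. The sum has law $\cN(0,S)$, so it equals $C^\top v_t$ with $v_t\sim\cN(0,I_r)$. The added noise has norm at most $K\sqrt{n/k}$ plus a variable with second moment at most $K$. Given $\eta_1>0$, choose $k$ of order $\eta_1^{-2}$. We obtain
\begin{equation}
\label{coupled}
|q-C^\top v_t|+|q_t-C^\top v_t|\le\eta_1\sqrt n+Z_t'',\qquad\E Z_t''^2\le K_{\eta_1}(1+\delta_{t-1}+\delta_t).
\end{equation}
Only the joint law of $(q^\circ,v_t)$ matters here. We therefore generate $v_t$ from $\theta_t$ with fresh randomness, independently for each $t$. This gives the independence asserted in the lemma.

By that independence, $a_t=\E[C^\top v_t-\Omega g\,|\,O]=\E[C^\top v_t-q\,|\,O]$. This is a function of $(\theta_t,\zeta_t)$. By (\ref{coupled}), $|a_t|\le\eta_1\sqrt n+\E[Z_t''|O]$, which gives (i).

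\emph{Step 4: The gradient.} Write $x_i(w)$ for the state produced by a noise sequence $w=(w_0,\dots,w_{t-1})$. Since $s_i=\theta_i-x_i(w)$,
\[
\Prob(b^t|s^t)=\int\prod_{j<t}\varphi_{W_j}(w_j+w_j')\prod_{i\le t}1\{f_i(\theta_i+x_i(w'))=f_i(\theta_i)\}\,dw'.
\]
For almost every $\theta^t$, this is smooth and positive in $w$. Its logarithmic gradient in $w_j$ is $-W_j^{-1}\E[w_j|o^t]$. The length $l_t$ depends only on $\theta_t$. With $\mathcal D_t=\E[\,\cdot\,|o^t]-\E[\,\cdot\,|o^{t-1}]$, it follows that
\[
\nabla_{w_j}\ell_t=-W_j^{-1}\mathcal D_tw_j.
\]
Let $\varepsilon_j=\E[x_j|x_{j+1},o^j]-z_j-PA^\top\Sigma^{-1}p_{j+1}$. By (F1), $\E|\varepsilon_j|^2\le K\delta_j$. The conditional Markov property gives, for $1\le j<t$,
\begin{align*}
\Sigma^{-1}\mathcal D_tx_j&=F^\top\Sigma^{-1}\mathcal D_tx_{j+1}+\Sigma^{-1}\mathcal D_t\varepsilon_j,\\
W^{-1}\mathcal D_tw_j&=\Sigma^{-1}\mathcal D_tx_{j+1}-W^{-1}A\mathcal D_t\varepsilon_j.
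\end{align*}
Also $W_0^{-1}\mathcal D_tw_0=\Sigma^{-1}\mathcal D_tx_1$. Hence
\begin{equation}
\label{gradapprox}
\nabla_{w_j}\ell_t=-(F^\top)^{t-1-j}\Sigma^{-1}(z_t-Az_{t-1})+\varepsilon_{t,j},
\end{equation}
where $\sum_j|\varepsilon_{t,j}|^2\le K\sum_{j<t}|\mathcal D_t\varepsilon_j|^2$ by (\ref{decay}). Martingale differences are orthogonal, so $\sum_t\sum_j\E|\varepsilon_{t,j}|^2\le K\sum_j\delta_j\le KT\Delta$.

Suppose that every $q_j$ in (\ref{qrec}) is replaced by $C^\top v_j$. Then $\Sigma^{-1}(z_t-Az_{t-1})$ becomes $C^\top\Phi^{-1/2}\nu_t$, because $PC^\top=\Sigma C^\top\Phi^{-1}$. In the coordinates $\xi$, the main term of (\ref{gradapprox}) becomes exactly $-N_t^\top\nu_t$. By (\ref{decay}), the replacement changes that term by at most $K\sum_{j\le t}\rho^{t-j}|q_j-C^\top v_j|$. Apply (\ref{coupled}) with $\eta_1=\eta/K$. Both (i) and (ii) then hold with
\[
Z_t=\E[Z_t''|O]+K\sum_{j\le t}\rho^{t-j}Z_j''+K\Big(\sum_j|\varepsilon_{t,j}|^2\Big)^{1/2}.
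\]
The time average of $\E Z_t^2$ is at most $K_\eta\Delta$, by (\ref{gap}) and $\Delta\ge1$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lemfree}}
\label{appfree}

\emph{Step 1: A Gaussian reference for the path.} By (\ref{gap}), there is $t<T$ with $\E\ell_{t+1}+\delta_t+\delta_{t+1}\le4\Delta$. Let $\mathcal K$ be the mean relative entropy of the law of $x_{t+1}$ given $b^{t+1}$ with respect to $\cN(z_{t+1},P)$; it is finite. The chain rule and (F4) give $\mathcal K\le\delta_{t+1}+\rho^2\mathcal K$. Hence $\mathcal K\le K\Delta$.

Given $b^{t+1}$, define a reference law as follows. Draw $x_{t+1}$ from $\cN(z_{t+1},P)$, draw $x_t$ from (\ref{back}), and join $Ax_t$ to $x_{t+1}$ by a Brownian bridge. The true conditional law is at mean relative entropy $\mathcal K+\delta_t\le K\Delta$ from this law.

By (\ref{back}), the reference law can also be described forwards. It is Brownian motion started from $\cN(\hat z,APA^\top)$ and reweighted by
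\[
\exp\big(\langle y,X_1\rangle-\tfrac12X_1^\top SX_1\big),\qquad y=P^{-1}z_{t+1}-\Sigma^{-1}\hat z.
\]
Put $B_s=(I+(1-s)S)^{-1}$. Under the reference law, $X_s$ is Gaussian with precision and mean
\[
M_s=\Sigma_s^{-1}+B_sS,\qquad\mu_s=M_s^{-1}(\Sigma_s^{-1}\hat z+B_sy).
\]

\emph{Step 2: Scores.} Let $p(X_s|b^t)$ be the conditional density of $X_s$. For $0<s<1$, define
\begin{align*}
\sigma_s^-&=\nabla\log p(X_s|b^t)=\E[X_0-X_s|X_s,b^t]/s,\\
\sigma_s^+&=\nabla\log\Prob(b_{t+1}|X_s)=\E[X_1-X_s|X_s,b_{t+1}]/(1-s),
\end{align*}
where gradients are now in $X_s$. By the Markov property, both conditional expectations may be taken given $(X_s,b^{t+1})$. Under the reference law, the two expressions would equal $-\Sigma_s^{-1}(X_s-\hat z)$ and $B_s(y-SX_s)$. Let $y_s=B_s^{-1}\sigma_s^++SX_s$, which is a function of $(X_s,b_{t+1})$. For $s\in[1/5,4/5]$, the chain rule and (F1) give
\begin{equation}
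\label{scores}
\E|\sigma_s^-+\Sigma_s^{-1}(X_s-\hat z)|^2\le K\Delta,\qquad\E|y_s-y|^2\le K\Delta.
\end{equation}

Given $X_0$ and $X_1$ the path is a Brownian bridge, for which $(X_1-X_s)/(1-s)$ is a martingale. Hence $\sigma_s^+$ is a martingale in the filtration generated by $b_{t+1}$ and the path up to time $s$. So is $y_s=\sigma_s^++S\,\E[X_1|X_s,b_{t+1}]$. The latter is square integrable and smooth in $(s,X_s)$. It\^o's formula and (\ref{scores}) give
\[
\int_{2/5}^{3/5}\E\|\nabla y_s\|_F^2\,ds=\E|y_{3/5}-y_{2/5}|^2\le K\Delta.
\]
Choose $\tau\in[2/5,3/5]$ with $\E\|\nabla y_\tau\|_F^2\le K\Delta$, and let $\bar y=y_\tau$.

We have $\E[\sigma^-_{1/5}|X_{1/5}]=-\Xi^{-1}X_{1/5}$. The first bound in (\ref{scores}) therefore gives (\ref{linpast}). Likewise $\E[\sigma_{4/5}^+|X_\tau,X_{4/5}]=0$ and $\E|\bar y-y_{4/5}|^2\le K\Delta$, which give (\ref{linfut}).

\emph{Step 3: Approximate additivity.} Abbreviate $X=X_\tau$, $M=M_\tau$ and $\mu=\mu_\tau$. We write $O(\Delta)$ for a random variable of $L^1$ norm at most $K\Delta$. Let $\pi$ be the density of $X$ given $b^{t+1}$. By Bayes' rule,
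\begin{equation}
\label{bayes}
\ell_{t+1}=l_{t+1}+\log\Prob(b_{t+1}|X)+\log p(X|b^t)-\log\pi(X).
\end{equation}
The mean absolute value of a log-likelihood ratio exceeds the relative entropy by at most one. By Step 1, therefore,
\begin{equation}
\label{loggauss}
-\log\pi(X)=\tfrac12\|X-\mu\|_M^2+\text{const}+O(\Delta).
\end{equation}

The mean $\mu$ depends jointly on $b^t$ and $b_{t+1}$ through $y$. We replace $y$ by $\bar y$. For fixed $b^{t+1}$, consider the vector field $U=M^{-1}B_\tau(\bar y-y)$. By Step 2, $\E|U|^2+\E\|\nabla U\|_F^2\le K\Delta$. The density $\pi$ is proportional to a product of two Gaussian convolutions of nonnegative measures, so
\[
-\nabla^2\log\pi\preceq\big(\tau^{-1}+(1-\tau)^{-1}\big)I\preceq5I.
\]
Its score is $\sigma_\tau^-+\sigma_\tau^+$. By (\ref{scores}), this differs from $-M(X-\mu)$ by a vector of mean square at most $K\Delta$. Now (F5) and the Cauchy-Schwarz inequality give
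\[
\langle M(X-\mu),U\rangle=\dv U+O(\Delta).
\]
Consequently,
\begin{equation}
\label{swap}
\tfrac12\|X-\mu\|_M^2=\tfrac12\big\|X-M^{-1}(\Sigma_\tau^{-1}\hat z+B_\tau\bar y)\big\|_M^2+\dv U+O(\Delta).
\end{equation}

Since $y$ does not depend on $X$, the term $\dv U$ is a function of $(X,b_{t+1})$. When the square in (\ref{swap}) is expanded, only one term depends on both $b^t$ and $b_{t+1}$. It is
\[
\langle\hat z,\Sigma_\tau^{-1}M^{-1}B_\tau\bar y\rangle=\langle\hat z,(I+S\Sigma)^{-1}\bar y\rangle=\langle\hat z,\Sigma^{-1}P\bar y\rangle.
\]
Finally, $\ell_{t+1}=O(\Delta)$ by (\ref{kraft}). Substituting (\ref{loggauss}) and (\ref{swap}) into (\ref{bayes}) proves (\ref{additive}). \hfill$\blacksquare$

\end{document}
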